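# TAPS: Tail-Approaching Policy Search and the Minimax Rate of Monotone Risk Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, objective by objective, how many episodes are needed to find a globally optimal risk-sensitive policy. Consider a tabular MDP with $N$ unknown transition laws and a monotone objective with Hellinger modulus of continuity $\omega$. If the objective is convex or Hölder continuous in the outcome law, the minimax error after $K\ge N$ episodes is $\omega(\sqrt{N/K})$, up to logarithms. One algorithm attains all these rates, with no simulator, concentrability assumption or burn-in. It is also optimal for the mean-volatility objective of STOPS.

## 1 Notation Systems

- The MDP has $S$ states and $A$ actions. Its initial distribution and its joint laws of reward and next state are unknown. Rewards lie in $\mathcal Z=\{0,1/M,\dots,1\}$.
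- In the **episodic setting (E)**, there are $H$ steps with step-dependent kernels. The *outcome* is the return $Z=\min\{1,\sum_h r_h\}$, and $N=SAH$.
- In the **discounted setting (D)**, the kernel is stationary and an episode stops after each step with probability $1-\gamma$. The outcome $Z$ is the last reward, that is, the per-step reward under the normalized occupancy measure [1, 2]. Here $N=SA$ and $H=1/(1-\gamma)$.
- Policies may be randomized and history dependent. $\eta^\pi$ is the law of $Z$ under $\pi$. For a law $\eta$ on $\mathcal Z$, $F_\eta$ is its distribution function and $\eta(f)$ is the mean of $f$.
- An *objective* $\rho$ is any bounded function of such laws. It is *monotone* if $F_\eta\le F_\nu$ implies $\rho(\eta)\ge\rho(\nu)$. It is *convex* if it is convex under mixing of laws.
- $d_{\rm H}(\eta,\nu)=\|\sqrt\eta-\sqrt\nu\|_2$ is the Hellinger distance. The *tail distance* is
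$$d_{\rm T}(\eta,\nu)=\max_z d_{\rm H}\big({\rm Ber}(F_\eta(z)),{\rm Ber}(F_\nu(z))\big)\le d_{\rm H}(\eta,\nu)\le\sqrt2 .$$
- $\omega(s)=\sup\{\rho(\eta)-\rho(\nu):d_{\rm H}(\eta,\nu)\le s\}$ is the *Hellinger modulus* of $\rho$.
- $\rho_r(\nu)=\inf\{\rho(\eta):d_{\rm T}(\eta,\nu)\le r\}$ is the *robust value* of $\nu$.
- $\mathcal E_\rho(K)$ is the *minimax error*. It is the infimum of the $\varepsilon$ for which some learner, given $K$ episodes, returns an $\varepsilon$-optimal policy with probability at least $4/5$ on every MDP.
- $\ell=\lceil C_0\log(2NHMK/\delta)\rceil$, where $\delta$ is the failure probability and $C_0$ is a large absolute constant. The sign $\lesssim$ hides absolute constants independent of $C_0$.

## 2 Algorithm Details

We treat both settings as one process with decision states $x$ and terminal states $z\in\mathcal Z$.

- In (E), $x=(h,s,b)$, where $b$ is the reward accumulated so far, capped at $1$ [5]. Action $a$ uses the *pair* $(h,s,a)$.
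- In (D), $x=s$ and the pair is $(s,a)$.
- An extra start state $x_0$, with one pair of its own, generates the initial state.

Using a pair draws an observation $o=(r,s')$ from its unknown law. The successor $x'$ then follows a known law given $(x,o)$. For a function $f$ of the states, write
$$f[x,o]=\mathbb E[f(x')\mid x,o],\qquad Pf(x,a)=\mathbb E_o f[x,o],\qquad \sigma_f^2(x,a)={\rm Var}(f(x')\mid x,a).$$
Note that ${\rm Var}_o f[x,o]\le\sigma_f^2(x,a)$. Every achievable outcome law is achieved by a randomized policy that depends only on $x$ [6].

**Parameters.** Assume $K\ge2N\ell^8$, since otherwise Theorem 1 is trivial. Let $t=2^{-J}$ be the smallest power of $1/2$ with $t^2\ge2N\ell^8/K$. Set
$$T=\ell^7/t^2,\qquad \theta=\ell^{-2},\qquad C=32\ell,\qquad L=\lceil KH\ell\rceil .$$
The algorithm aborts if it exceeds $L$ steps.

**Tables.** The observations of each pair fill its *tables* $q=0,1,\dots,\lfloor\log_2L\rfloor$ in order. Table $q$ consists of $C$ *batches* of size $2^q$. There are $m\le N\ell$ tables in all, and the last table of a pair never fills. The *profile* is the set of full tables. The largest full table of a pair is *active*.

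A *selection* $c\in[C]^m$ names one batch in every table. For each pair, let $n$ be the size of the selected batch of its active table, and let $\hat Pf(x,a)$ be the average of $f[x,o]$ over that batch. For $v:\mathcal Z\to[-5,1]$, define
$$V_v(z)=v(z),\qquad V_v(x)=\max_a\min\{1,\ \hat PV_v(x,a)+\ell/n\}.\tag{1}$$
If a pair has no full table, set $n=1$. The minimum in Eq. (1) is then $1$ whatever $\hat P$ is, so the analysis may take $\hat P=P$ there.

Eq. (1) is a backward recursion in (E) and a contraction in (D). Its operator is order preserving. Hence $V_v$ is unique, dominates every subsolution, and is nondecreasing and $1$-Lipschitz in $v$ for the supremum norm $\|\cdot\|$.

**Tests.** Fix a target law $\nu$. For each $z\in\mathcal Z\setminus\{1\}$, let $E_z=\{Z\le z\}$ if $F_\nu(z)\le1/2$, and $E_z=\{Z>z\}$ otherwise. Let $\kappa_z$ be the largest of $1,\frac12,\dots,t$ with
$$\kappa_z^2\,\nu(E_z)\le t^2.\tag{2}$$
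The *tests* of $\nu$ are the $2M$ functions $\psi=\pm\kappa_z\mathbf 1_{E_z}$, so rarer tails get more weight. Call $\nu$ *plausible* if $V_v(x_0)\ge\nu(v)-t^2$ for every convex combination $v$ of its tests.

> **Algorithm 1: TAPS**
>
> **For** each of $2m$ blocks:
>
> 1. **Model update.** Draw a fresh uniform selection. Freeze $\hat P$ and $n$ for the block.
> 2. **Target update.** Take a finite set of plausible laws that covers all plausible laws to $d_{\rm T}$-radius $2\ell t$. Let $\nu$ maximize $\rho_{2\ell t}$ over it. Abort if no law is plausible.
> 3. Let $w$ be uniform on the tests of $\nu$. **For** $k=1,\dots,T$:
>    - Form $v^k=\sum_\psi w(\psi)\psi$ and its rounding $v^k_{2J}$ from Lemma 1.
>    - **Policy update.** Run one episode of the greedy policy $\pi_k$ of $V_{v^k_{2J}}$. Store the observations, and let $Z_k$ be the outcome.
>    - **Weight update.** Multiply $w(\psi)$ by $\exp(\theta[\nu(\psi)-\psi(Z_k)])$ and normalize.
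> 4. *Accept* the block if the empirical law $\hat\eta$ of $Z_1,\dots,Z_T$ has $d_{\rm T}(\hat\eta,\nu)\le\ell t$.
>
> **Output:** the uniform mixture $\hat\pi$ of the policies of the first accepted block, or any policy if there is none.

TAPS uses $2mT\le K$ episodes.

MVPI [3] and STOPS [1] linearize mean-volatility through one auxiliary scalar. Updates of this kind can stop at local optima [4]. TAPS instead chooses a whole target law optimistically and steers toward it. The steering is Blackwell approachability [7], used for constrained reinforcement learning in [8]. The bonus proportional to $1/n$ follows Lee and Oh [9].

## 3 Theoretical Analysis Details

Section 3.1 states the results and Section 3.2 discusses their assumptions. The remaining sections contain the proofs.

### 3.1 Overview

**Theorem 1.** (Global Optimality) In either setting, for every objective $\rho$ and every $K$, with probability at least $1-\delta$,
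$$\rho(\eta^{\hat\pi})\ \ge\ \sup_\pi\rho_r(\eta^\pi),\qquad r=\ell^6\sqrt{N/K}.$$

**Theorem 2.** (Minimax Rate) Let $\rho$ be monotone, $K\ge N$ and $\delta=1/5$. Under Assumption 1 below, for every integer $k\ge1$,
$$\frac{\omega\big(\ell^{-1}\sqrt{N/K}\big)-\omega(0.9^k)}{k}\ \le\ \mathcal E_\rho(K)\ \le\ \omega\big(\ell^{7}\sqrt{N/K}\big).$$
If $\rho$ is also convex, the left side can be replaced by $\frac15\,\omega(\ell^{-1}\sqrt{N/K})$.

If $\omega$ is Hölder, a logarithmic $k$ makes the subtracted term smaller than any fixed power of $1/K$. The lower bound comes from a contextual bandit with about $N$ context-arm pairs. For each such objective, therefore, planning and exploration cost only logarithmic factors beyond the bandit problem.

The *distortion objectives* are $\rho_g(\eta)=1-\int_0^1g(F_\eta(z))\,dz$, with $g$ nondecreasing, $g(0)=0$ and $g(1)=1$.

**Corollary 1.** Let $S\ge4$, $A\ge2$ and $\lambda\ge0$. In either setting, the following numbers of episodes are necessary and sufficient, up to logarithms, for any error $\varepsilon$ below a small constant. In the last row, constants may depend on $a$.

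| Objective | Episodes |
|---|---|
| $\mathbb EZ-\lambda{\rm Var}Z$ (mean-volatility in (D)) | $N(1+\lambda)^2/\varepsilon^2$ |
| $\mathbb EZ-\lambda\sqrt{{\rm Var}Z}$ | $N(1+\lambda)^2/\varepsilon^2$ |
| CVaR at level $\beta$: $g(p)=\min\{p/\beta,1\}$ | $N/(\beta\varepsilon^2)$ |
| Power distortion: $g(p)=p^a$, $0<a\le1$ | $N\varepsilon^{-\max\{2,\,1/a\}}$ |

The last row has a phase transition: overweighting rare bad outcomes is statistically free exactly when $a\ge1/2$. Theorem 1 also covers discontinuous objectives. For example, if $\rho$ is the $\beta$-quantile and $r<\sqrt\beta$, the output's $\beta$-quantile is at least the best achievable $(\sqrt\beta-r)^2$-quantile.

Donoho and Liu [10] introduced the Hellinger modulus to describe rates for estimating functionals. In reinforcement learning, earlier analyses treat either a single objective or a Lipschitz class.

- Single objectives include entropic risk [11] and CVaR [12, 13]. For CVaR, the sharp dependence on $\beta$ is known in the leading term of the regret.
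- Class-wide bounds [14, 15, 16] scale with a Lipschitz constant. The closest, by Chen et al. [15], uses the supremum distance between distribution functions. Its constant is $1/\beta$ for CVaR. It is infinite for the standard deviation and for power distortions with $a<1$.
- For Hölder probability weights of exponent $a$, [17] estimates the value of a single law from $O(\varepsilon^{-2/a})$ samples.

We know of no earlier bound that is tight for each objective in a class as general as that of Theorem 2.

The analysis is organized as follows.

```
Lemmas 8, 9 --> Lemma 3 -----------+
Lemma 1 --> Lemma 4 --> Lemma 5 ---+--> Theorem 1 --+
Lemma 2 ---------------------------+                +--> Theorem 2, Corollary 1
Lemmas 6, 7 ----------------------------------------+
```

### 3.2 Additional Assumptions

**Assumption 1.** (Size of the MDP) $A\ge2$. Moreover, $S\ge2$ in (E) and $S\ge\ell$ in (D).

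Only the lower bound uses Assumption 1. The analysis of STOPS assumes bounded concentrability, and also assumes that the mean returns of its iterates approach or exceed that of the optimal policy at rate $1/\sqrt k$. Neither is needed here.

Two features of Theorem 2 cannot be removed.

- **Monotonicity.** Let $\rho$ be minus the total variation distance to the uniform law, so $\omega(s)\le s$. Telling a uniform arm from one that is uniform on a random half of $\mathcal Z$ requires a repeated value, hence $\Omega(\sqrt M)$ episodes.
- **The subtracted term.** Let $\rho$ be the largest point of the support. Then $\omega(s)=1$ for all $s>0$, yet the uniformly random policy is optimal.

The reward grid is a mild restriction. Rounding real rewards moves $Z$ by at most $H/M$, and $M$ enters the bounds only through $\ell$.

The results have three limits. They are tabular. They are statistical, and the target update is not claimed to take polynomial time. Finally, for the return, they do not exploit stationarity of the kernel to reduce $SAH$ to $SA$.

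### 3.3 Proof of Theorem 1

We use a standard form of Freedman's inequality. If $\xi_i$ are martingale differences with $|\xi_i|\le1/\lambda$, then with probability at least $1-e^{-y}$ all partial sums satisfy
$$\textstyle\sum\xi_i\le\lambda\sum{\rm Var}(\xi_i\mid\text{past})+y/\lambda.\tag{3}$$
It follows from $e^u\le1+u+u^2$ for $|u|\le1$ and Ville's inequality.

Several union bounds below range over polynomially many events of probability $O(e^{-\ell})$. We take $C_0$ so large that each costs at most $\delta/10$. The first of them shows that no episode has more than $H\ell$ steps, so the limit $L$ is not exceeded.

Fix a target $\nu$. Sort the sets $E_z$ into *groups* $g$ by their side (left or right tail) and their weight $\kappa_g$. There are at most $2(J+1)\le\ell$ groups, and $\sum_g\kappa_g\le4$. Let $E_g$ be the largest set of group $g$, and define the envelope
$$B=\max_g\kappa_g\mathbf 1_{E_g}\le1 .$$

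**Lemma 1.** (Tail Rounding) Every convex combination $v$ of tests has roundings $v_0\le v_1\le\dots\le v$ with $v-v_j\le4\cdot2^{-j}B$. As $\nu$ and $v$ vary, $v_j$ ranges over at most $\exp(2^j\ell^2)$ functions.

*Proof.* Write $v=\sum_g\kappa_g(y_g^+-y_g^-)$, collecting the positive and negative tests of each group. Each $y_g^\pm$ is monotone, takes values in $[0,1]$, and vanishes off $E_g$. Obtain $v_j$ by rounding $y_g^+$ down and $y_g^-$ up to multiples of $2^{-j}$.

Left and right tail sets are disjoint, and the weights on one side are distinct powers of two. Thus $\sum_g\kappa_g\mathbf 1_{E_g}\le2B$, which gives the error bound. Each of the at most $4(J+1)$ rounded functions is determined by $2^j$ level sets, with at most $M+2$ choices for each. This gives the count. ∎

Since $|v|\le B$, every $v_j$ takes values in $[-5,1]$, as Eq. (1) requires.

**Lemma 2.** (Optimism) Fix a policy $\pi$. With probability at least $1-\delta/10$, the law $\eta^\pi$ is plausible in every block.

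*Proof.* Take $\pi$ to depend only on $x$, and put $\nu=\eta^\pi$. For each test $\psi$ of $\nu$, let
$$u_\psi(x)=-\log\mathbb E^\pi[e^{-\psi(Z)}\mid x],$$
and define $u_\psi(x,a)$ by also conditioning on the action. These numbers lie in $[-1,1]$. Jensen's inequality gives
$$u_\psi(x)\le\textstyle\sum_a\pi(a|x)u_\psi(x,a),\qquad \mathbb E_o\,e^{-u_\psi[x,o]}\le e^{-u_\psi(x,a)}.$$
Apply Markov's inequality to the product of these exponentials over a batch. With probability at least $1-e^{-\ell}$,
$$\hat Pu_\psi(x,a)+\ell/n\ge u_\psi(x,a).$$
Take a union bound over batches, tests and $(x,a)$.

The first and last of these inequalities are linear in $u_\psi$. So for every $v=\sum w(\psi)\psi$, the function $\sum w(\psi)u_\psi$ is a subsolution of Eq. (1), and is at most $V_v$. Finally, by Eq. (2),
$$u_\psi(x_0)\ge1-\nu(e^{-\psi})\ge\nu(\psi)-\nu(\psi^2)\ge\nu(\psi)-t^2.\qquad∎$$

Next we measure how much the value functions overfit a table. For $0\le j\le2J$, put $D_0=V_{v_0}$ and $D_j=V_{v_j}-V_{v_{j-1}}$. Then $\|D_j\|\le8\cdot2^{-j}$.

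Given a profile, a selection and an active table $\tau$, let $\Phi_\tau\ge0$ be the least number such that
$$|(\hat P-P)D_j(x,a)|\le\theta2^j\sigma^2_{D_j}(x,a)+\frac{\Phi_\tau}{\theta n}\tag{4}$$
for all $\nu$, $v$, $j$, and all $(x,a)$ that use the pair of $\tau$. Set $\Phi=0$ for inactive tables and for pairs with no full table. The *load* of a block is
$$W=\sum_{\text{steps of the block}}(\Phi_\tau+1)/n,$$
where $\tau$ and $n$ belong to the pair used at that step.

**Lemma 3.** (Policy Evaluation Error) With probability at least $1-\delta/5$, either the algorithm aborts or some block has $W\lesssim\ell^4$.

The proof and its supporting lemmas are in Section 3.6. We now show that a block of small load reaches its target.

**Lemma 4.** (Performance Difference) With probability at least $1-\delta/10$, every completed block satisfies
$$\sum_{k=1}^T\big(\nu(v^k)-v^k(Z_k)\big)\lesssim Tt^2+\theta\Gamma+\ell^3(W+1),\qquad \Gamma:=\sum_{k=1}^TB(Z_k)^2 .$$

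*Proof.* In episode $k$, write $v=v^k$ and $V=V_{v_{2J}}$. Put $f_{-1}=V$, and $f_j=V-V_{v_j}$ for $0\le j\le2J$. These functions are known when the episode starts, and $D_j=f_{j-1}-f_j$. With $b_j=4\cdot2^{-j}$, Lemma 1 gives
$$\|f_j\|\le b_j,\qquad |f_j(z)|\le b_jB(z)\qquad(j\ge-1).$$
An unmarked sum runs over all steps $(x,a,x')$ of the block. Define
$$S_j=\textstyle\sum\sigma^2_{f_j},\qquad e=\sum\sum_{j=0}^{2J}|(\hat P-P)D_j| .$$
Since $f_j=\sum_{i>j}D_i$, we have $\sum|(\hat P-P)f_j|\le e$.

*First*, we bound the variances. The action $a$ is greedy for $V$, and $v_j\le v_{2J}$. Hence Eq. (1) gives
$$0\le V(x)-\hat PV(x,a)\le\ell/n,\qquad 0\le f_j(x)\le\hat Pf_j(x,a)\quad(j\ge0).\tag{5}$$
For $j\ge0$, both $f_j(x)$ and $Pf_j$ are nonnegative. The one-sided bound in Eq. (5) therefore suffices for
$$f_j(x)^2-(Pf_j)^2\le2b_j|(\hat P-P)f_j| .$$
For $j=-1$ the same holds with an extra term $2b_{-1}\ell/n$. Now decompose
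$$S_j=\textstyle\sum\big[P(f_j^2)-f_j(x')^2\big]+\sum\big[f_j(x')^2-f_j(x)^2\big]+\sum\big[f_j(x)^2-(Pf_j)^2\big].$$

- The first sum is a martingale with conditional variances at most $4b_j^2\sigma^2_{f_j}$. By Eq. (3) with $\lambda=1/(8b_j^2)$, it is at most $S_j/2+8b_j^2\ell$.
- The second telescopes in each episode and is at most $b_j^2\Gamma$.
- The third is at most $2b_j(e+\ell W)$.

Therefore
$$S_j\lesssim4^{-j}(\Gamma+\ell)+2^{-j}(e+\ell W).\tag{6}$$

*Second*, we bound $e$. Sum Eq. (4) over steps and scales, using $\sigma^2_{D_j}\le2\sigma^2_{f_{j-1}}+2\sigma^2_{f_j}$ and $2J+1\le\ell$. By Eq. (6),
$$e\lesssim\theta(\Gamma+\ell)+\theta\ell(e+\ell W)+\ell W/\theta .$$
Since $\theta\ell=1/\ell$ is small, the term in $e$ on the right can be absorbed. This leaves $e\lesssim\theta\Gamma+\ell^3(W+1)$.

*Finally*, we telescope $V$. By Eq. (5), and Eq. (3) with $\lambda=\theta$,
$$\sum_k\big(V(x_0)-V(Z_k)\big)\le\ell W+e+\theta S_{-1}+\ell/\theta\lesssim\theta\Gamma+\ell^3(W+1).$$
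Here $V(Z_k)\le v^k(Z_k)$. Plausibility and $\|v-v_{2J}\|\le4t^2$ give $V(x_0)\ge\nu(v^k)-5t^2$. A union bound over blocks and scales completes the proof. ∎

Lemma 4 combines chaining with one-sided brackets [18] and a total-variance argument in the style of [19]. Rounding from below is essential. It makes each $f_j$, $j\ge0$, a nonnegative submartingale in the empirical model, so its variance is controlled by the tails that the policy actually visits.

We will twice use the following elementary fact. For $q\le1/2$,
$$|p-q|\lesssim t\sqrt q+t^2\quad\Longrightarrow\quad d_{\rm H}({\rm Ber}(p),{\rm Ber}(q))\lesssim t.\tag{7}$$
Indeed, $|\sqrt p-\sqrt q|\le\min\{|p-q|/\sqrt q,\sqrt{|p-q|}\}$ and $|\sqrt{1-p}-\sqrt{1-q}|\le\sqrt2|p-q|$.

**Lemma 5.** (Weight Update Error) On the event of Lemma 4, a block with $W\lesssim\ell^4$ is accepted.

*Proof.* The gains $G_k(\psi)=\nu(\psi)-\psi(Z_k)$ satisfy $|G_k|\le1$ and $G_k^2\le B(Z_k)^2+t^2$. Let
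$$\Delta=\max_\psi\sum_kG_k(\psi)=T\max_z\kappa_z|\hat\eta(E_z)-\nu(E_z)| .$$
Applying $e^u\le1+u+u^2$ to the normalizing constants of the weights gives the usual exponential-weights bound
$$\Delta\le\sum_k\big(\nu(v^k)-v^k(Z_k)\big)+\theta(\Gamma+Tt^2)+\frac{\log(2M)}\theta .$$
By Lemma 4 and $Tt^2=\ell^7$, we get $\Delta\lesssim Tt^2+\theta\Gamma$. In the other direction, Eq. (2) gives
$$\Gamma\le T\sum_g\kappa_g^2\,\hat\eta(E_g)\le\ell Tt^2+4\Delta .$$
Together these yield $\Delta\lesssim Tt^2$.

The maximality of $\kappa_z$ implies $1/\kappa_z\le\max\{1,2\sqrt{\nu(E_z)}/t\}$. Thus $|\hat\eta(E_z)-\nu(E_z)|\lesssim t\sqrt{\nu(E_z)}+t^2$ for all $z$. By Eq. (7), $d_{\rm T}(\hat\eta,\nu)\lesssim t$, which is below $\ell t$. ∎

*Proof of Theorem 1.* For a block, let $\bar\eta=\frac1T\sum_k\eta^{\pi_k}$ be the outcome law of its mixture policy. By Eq. (3) and $\ell/T\le t^2$, with probability at least $1-\delta/10$,
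$$|\hat\eta(E)-\bar\eta(E)|\le\lambda\bar\eta(E)+t^2/\lambda$$
for all blocks, all half-lines $E$, and all $\lambda\in\{1,\frac12,\dots,t\}$. Optimizing $\lambda$ and using Eq. (7) gives $d_{\rm T}(\hat\eta,\bar\eta)\le\ell t$.

Fix $\pi$. With probability at least $1-\delta$, this event, the step limit and Lemmas 2–4 all hold. The algorithm then does not abort, and Lemmas 3 and 5 give an accepted block.

Any accepted block has $d_{\rm T}(\bar\eta,\nu)\le2\ell t$. Since $\eta^\pi$ is plausible, the finite set in the target update contains some $\nu'$ within $2\ell t$ of $\eta^\pi$. Therefore
$$\rho(\bar\eta)\ge\rho_{2\ell t}(\nu)\ge\rho_{2\ell t}(\nu')\ge\rho_{4\ell t}(\eta^\pi)\ge\rho_r(\eta^\pi),$$
where the last step uses $4\ell t\le12\ell^5\sqrt{N/K}\le r$.

Apply this to policies whose robust values increase to the supremum. The events $\{\rho(\eta^{\hat\pi})\ge\rho_r(\eta^\pi)\}$ then decrease, so their intersection also has probability at least $1-\delta$. ∎

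### 3.4 Proof of Theorem 2

We first show that, for a monotone objective, a tail ball is little worse than a Hellinger ball. A similar logarithmic loss appears in reverse data-processing inequalities [20].

**Lemma 6.** (Stochastic Envelope) Let $0<s\le1/24$ and let $\nu$ be a law on $\mathcal Z$. There are at most $2\log_2(1/s)$ laws $\mu_i$, and probability vectors $w,w'$, such that
$$\nu=\textstyle\sum_iw_i\mu_i,\qquad d_{\rm H}(w,w')\le12s\sqrt{\log_2(1/s)} .$$
Moreover, $\nu^-=\sum_iw'_i\mu_i$ satisfies $F_{\nu^-}\ge F_\eta$ whenever $d_{\rm T}(\eta,\nu)\le s$.

*Proof.* Choose $b=2^{-k}\in[6s,12s)$, and put $p_j=4^{-j}$ for $1\le j\le k$. Let $y$ be the piecewise linear function on $[0,1]$ with nodes
$$y(0)=b^2,\qquad y(p_j)=y(1-p_j)=b\sqrt{p_j},\qquad y(1)=0 .$$
Its slope is $2b/(3\sqrt{p_j})$ on $[p_{j+1},p_j]$, and the negative of this on the mirror interval. The slope is $-1$ on $[1-b^2,1]$ and $0$ elsewhere. So $p+y(p)$ is the distribution function of a variable $U'$ with an atom $b^2$ at zero.

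Let $U$ be uniform on $[0,1]$. Let $w,w'$ be the probabilities that $U,U'$ give to $\{0\}$ and to the $2k+1$ intervals between nodes. Since $(\sqrt{1+u}-1)^2\le u^2$,
$$d_{\rm H}(w,w')^2\le b^2+\int_0^1y'(p)^2dp=2b^2+\tfrac23(k-1)b^2\le b^2\log_2(1/s).$$
Let $Q$ be the quantile function of $\nu$, with $Q(0)=0$. Let $\mu_i$ be the image under $Q$ of the uniform law on cell $i$. Then $Q(U)\sim\nu$ and $Q(U')\sim\nu^-$, so $F_{\nu^-}=F_\nu+y(F_\nu)$.

Fix $z$, and put $p=F_\nu(z)$ and $\bar p=\min\{p,1-p\}$. If $p\ge1-b^2$, then $F_{\nu^-}(z)=1$. Otherwise,
$$F_\eta(z)-p\le s(2\sqrt{\bar p}+s)\le\tfrac b2\max\{\sqrt{\bar p},b\}\le y(p).\qquad∎$$

**Lemma 7.** (Indistinguishable Arms) Let $S,A\ge2$. Let $\eta=\sum_iw_i\mu_i$ and $\eta'=\sum_iw'_i\mu_i$, with $d_{\rm H}(w,w')\le\frac1{180}\sqrt{N/K}$. In (D), suppose there are at most $S/2$ components. Then for every objective,
$$\mathcal E_\rho(K)\ge\rho(\eta)-\sup_{0\le\alpha\le0.8}\rho\big(\alpha\eta+(1-\alpha)\eta'\big).$$

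*Proof.* We embed a contextual bandit with $n_c$ equally likely initial states, each with $n_a$ arms.

- In (E), use $n_c=S-1$ contexts and one absorbing state of reward zero. As in [21], one action waits, with reward zero, at each step before the last. Every other choice pulls an arm and moves to the absorbing state. Thus $n_a=(A-1)H+1$.
- In (D), use $n_c=\lceil S/2\rceil$ contexts and $n_a=A$. Add one absorbing state for each component $i$, paying rewards from $\mu_i$.

In both cases $n_a\ge2$ and $n_cn_a\ge N/4$. Pulling an arm draws a component $i$ and pays a reward from $\mu_i$. In (D) it also moves to absorbing state $i$. In each context, one independently and uniformly chosen *good* arm draws $i$ from $w$. The others draw it from $w'$.

The law $\eta$ is achievable. The output has law $\alpha\eta+(1-\alpha)\eta'$, where $\alpha$ is its probability of pulling a good arm.

Fix a context and the good arms of all other contexts. Let $\mathbb P_b$ be the law of the experiment when arm $b$ is good here, and $\mathbb P_0$ the law when none is. Let $T_b$ count the pulls of $b$, and let $I$ be an arm drawn from the output policy in this context.

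Put $u=\lfloor20K/(n_cn_a)\rfloor$. The event $\{T_b\le u,\ I\ne b\}$ depends on arm $b$ only through its first $u$ draws. Hence
$$\mathbb P_b(I=b)\le\mathbb P_0(I=b)+\mathbb P_0(T_b>u)+\sqrt u\,d_{\rm H}(w,w').$$
Since $\sum_b\mathbb E_0T_b=K/n_c$, averaging over $b$ and over contexts gives $\mathbb E\alpha\le\frac12+\frac1{20}+\frac1{20}=0.6$. So on some instance, $\alpha\le0.8$ with probability at least $1/4$. ∎

*Proof of Theorem 2.* *Upper bound.* Let $r=\ell^6\sqrt{N/K}$. If $r>1/24$, then $\ell r\ge\sqrt2$ and there is nothing to prove. Otherwise apply Lemma 6 to $\nu=\eta^\pi$ with $s=r$. By data processing, $d_{\rm H}(\nu,\nu^-)\le d_{\rm H}(w,w')\le\ell r$. Monotonicity gives
$$\rho_r(\eta^\pi)\ge\rho(\nu^-)\ge\rho(\eta^\pi)-\omega(\ell r),$$
and Theorem 1 concludes.

*Lower bound.* Apply Lemma 6 to any $\nu$ with $s=\ell^{-1}\sqrt{N/K}$. There are at most $\ell/2$ components, and $d_{\rm H}(w,w')\le\frac1{180}\sqrt{N/K}$.

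Put $\nu_\alpha=\alpha\nu+(1-\alpha)\nu^-$ and $f(\alpha)=\rho(\nu_\alpha)$. Then $f$ is nondecreasing. By convexity of $d_{\rm H}^2$, the weights of $\nu_\alpha$ are within $\sqrt\alpha\,d_{\rm H}(w,w')$ of $w'$. Lemma 7, applied to $(\nu_\alpha,\nu^-)$, therefore gives
$$\mathcal E_\rho(K)\ge f(\alpha)-f(0.8\alpha).$$
Summing over $\alpha=1,0.8,\dots,0.8^{k-1}$ yields
$$k\,\mathcal E_\rho(K)\ge f(1)-f(0.8^k)\ge f(1)-f(0)-\omega(0.9^k).$$
If $\rho$ is convex, the case $\alpha=1$ alone gives $\mathcal E_\rho(K)\ge(f(1)-f(0))/5$.

Finally, Lemma 6 and monotonicity give $f(1)-f(0)\ge\rho(\nu)-\rho(\eta)$ whenever $d_{\rm H}(\eta,\nu)\le s$. Take the supremum over $\nu$ and $\eta$. ∎

### 3.5 Proof of Corollary 1

*Upper bounds.* By Theorem 1, it suffices to bound the change in $\rho$ when $d_{\rm T}\le r$.

The mean changes by at most $r$. We have
$${\rm Var}Z=2\iint_{0\le x<y\le1}F(x)(1-F(y))\,dx\,dy .$$
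So the standard deviation is the $L^2$ norm of $\sqrt{F(x)}\sqrt{1-F(y)}$ under a probability measure, and changes by at most $2r$. It is at most $1/2$, so the variance also changes by at most $2r$.

A distortion objective changes by at most $\sup\{|g(p)-g(q)|:|\sqrt p-\sqrt q|\le r\}$. This is at most $2r/\sqrt\beta$ for CVaR, and at most $2r^{\min\{1,2a\}}$ for $g(p)=p^a$.

*Lower bounds.* All four objectives are convex. So Lemma 7 gives $\mathcal E_\rho(K)\ge|\rho(\eta)-\rho(\eta')|/5$ for laws on $\{0,1\}$ within Hellinger distance $\frac1{180}\sqrt{N/K}$. Let their masses at zero be $q$ and $p=(\sqrt q+s)^2\le1/2$. Their distance is at most $2s$.

- For the first two objectives, take $q=1/8$. The gap is $\gtrsim(1+\lambda)s$ for small $s$.
- For CVaR, take $q=\beta/4$. The gap is at least $s/\sqrt\beta$ for $s\le\sqrt\beta/5$.
- For $g(p)=p^a$, taking $q=0$ gives the gap $s^{2a}$. When $a\ge1/2$, taking $q=1/4$ gives a gap $\gtrsim s$.

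Choose $s$ so that the gap is $6\varepsilon$. Error $\varepsilon$ then requires $K\gtrsim N/s^2$. ∎

### 3.6 Proof of Lemma 3

The value functions depend on a batch in two ways: through Eq. (1), and through the profile that exploration produces. The first supporting lemma removes the former dependence, using the absorbing-state device of Agarwal, Kakade and Yang [22].

**Lemma 8.** (Leave-one-out Error) Fix a profile and a selection, and fill all batches with independent observations. For each table $\tau$, conditionally on all batches except its selected one, $\mathbb E\,e^{\Phi_\tau/2}\le e^{2\ell^2}$.

*Proof.* We may assume $\tau$ is active. Suppose a function $D$ does not depend on the selected batch, and $\|D\|\le9\cdot2^{-j}$. By Eq. (3), for fixed $(x,a)$ and with probability at least $1-2e^{-2^ju}$,
$$|(\hat P-P)D|\le\theta2^j\sigma_D^2+u/(\theta n).\tag{8}$$

In (E), the restriction of $D_j$ to the next layer does not depend on the batch, so Eq. (8) applies to it directly. The same is true for the pair of $x_0$ in both settings.

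In (D), replace the action value of the pair in Eq. (1) by a constant in $[-5,1]$. The new solution does not depend on the batch and is $1$-Lipschitz in the constant. It equals $V_v$ when the constant is the actual action value.

Use a grid of mesh $\zeta=t^2/L$ for the constants of $V_{v_j}$ and $V_{v_{j-1}}$. This gives a family of functions independent of the batch. One member $D$ has $\|D-D_j\|\le\zeta$, and hence $\|D\|\le9\cdot2^{-j}$. Apply Eq. (8) to all members that obey this norm bound. Passing from $D$ to $D_j$ costs at most $2\zeta+17\theta\zeta\le1/(\theta n)$.

In both settings, Lemma 1 shows that scale $j$ needs at most $\frac12\exp(3\cdot2^j\ell^2)$ instances of Eq. (8). Thus, for $y\ge1$,
$$\mathbb P(\Phi_\tau>3\ell^2+1+y)\le\sum_{j\ge0}e^{-2^jy}\le2e^{-y}.$$
Integrating this tail proves the lemma. ∎

To handle the profile, we use a union bound over all possible histories of profiles, an idea of Zhang, Chen, Lee and Du [23]. This needs a joint exponential bound over the tables. Lemma 8 does not supply one, because in (D) the tables influence one another. The random selection repairs this. Subsampling plays a related role in adaptive data analysis [24].

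**Lemma 9.** (Random Selection) Let $X_{\tau,b}$, for $\tau\in[m]$ and $b\in[C]$, be independent. For $c\in[C]^m$, let $\Phi_\tau(c)\ge0$ be a function of the selected variables $(X_{\tau',c_{\tau'}})_{\tau'}$. Suppose that integrating $e^{\Phi_\tau(c)/2}$ over $X_{\tau,c_\tau}$ alone always gives at most $e^\Lambda$.

Let $\varphi_\tau$ be the largest number such that $\Phi_\tau(c)\ge\varphi_\tau$ for at least an $e^{-\ell}$ fraction of the selections. Then
$$\mathbb E\exp\Big(\frac1{4C}\sum_\tau\varphi_\tau\Big)\le e^{m(\Lambda+1)}.$$

*Proof.* For $g\in[C]^m$, let $Y_\tau(g)\ge1$ be the average of $e^{\Phi_\tau(c)/2}$ over the selections with $c_\tau=g_\tau$ and $c_{\tau'}\ne g_{\tau'}$ for all $\tau'\ne\tau$.

Condition on all $X_{\tau,b}$ with $b\ne g_\tau$. Then $Y_\tau(g)$ depends only on $X_{\tau,g_\tau}$, so $\mathbb E\prod_\tau Y_\tau(g)\le e^{m\Lambda}$. By Jensen's inequality for a uniform $g$,
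$$\mathbb E\exp\Big(\sum_\tau\mathbb E_g\log Y_\tau(g)\Big)\le e^{m\Lambda}.$$
It remains to show, for fixed $X$ and $\tau$, that
$$\mathbb E_g\log Y_\tau(g)\ge\varphi_\tau/(4C)-1.\tag{9}$$

There is a value $b$ of $c_\tau$ for which the set $\mathcal B\subseteq[C]^{m-1}$ of remaining coordinates with $\Phi_\tau\ge\varphi_\tau$ has density $d\ge e^{-\ell}$. Draw $c$ uniformly from $\mathcal B$. Then draw each $g_i$ independently and uniformly from $[C]\setminus\{c_i\}$. Call the resulting law $\mu$. Its density with respect to the uniform law is $d_g/d$, where $d_g$ is the density of $\mathcal B$ among the vectors that differ from $g$ in every coordinate.

We claim that $\mu$ is nearly uniform. In one coordinate, an input law $p$ gives the output law $p'=(1-p)/(C-1)$. With $u$ uniform, the $\chi^2$ bound and Pinsker's inequality give
$${\rm KL}(p'\|u)\le\frac{C\|p-u\|_2^2}{(C-1)^2}\le\frac{C\|p-u\|_1^2}{2(C-1)^2}\le\frac4C\,{\rm KL}(p\|u).$$
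This contraction tensorizes, as in [25]. Indeed, $g_i$ is independent of $g_{<i}$ given $c_{<i}$. The chain rule and convexity therefore give
$$\begin{aligned}{\rm KL}(\mu\|u^{\otimes(m-1)})&\le\sum_i\mathbb E\,{\rm KL}\big({\rm law}(g_i|c_{<i})\,\|\,u\big)\\&\le\frac4C\sum_i\mathbb E\,{\rm KL}\big({\rm law}(c_i|c_{<i})\,\|\,u\big)=\frac4C\log\frac1d\le\frac18 .\end{aligned}$$

So $\mu$ is within total variation $1/4$ of uniform, and $d_g\ge d/2$ for at least half of all $g$. Thus, with probability at least $1/(2C)$ over $g\in[C]^m$, we have $g_\tau=b$ and $\log Y_\tau(g)\ge\varphi_\tau/2-\ell-1$. Since $\log Y_\tau\ge0$ always, Eq. (9) follows. ∎

*Proof of Lemma 3.* Generate all batches in advance, and let the environment read the observations of each pair from them in order.

Call a *schedule* an ordering of the $m$ tables together with, for each table $\tau$, a prefix $\mathfrak p_\tau$ of that ordering. There are at most $(m+1)^{2m}$ schedules. For a fixed schedule, compute $\Phi_\tau$ with the profile $\mathfrak p_\tau$. By Lemma 8, Lemma 9 applies with $\Lambda=2\ell^2$. Markov's inequality and a union bound show that, with probability at least $1-\delta/10$, every schedule satisfies
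$$\sum_\tau\varphi_\tau(\mathfrak p_\tau)\le4C\big[m(2\ell^2+1)+2m\log(m+1)+\log(10/\delta)\big]\lesssim m\ell^3 .$$

The profiles of the actual run are prefixes of the order in which the tables fill. Let $\bar\varphi_\tau$ be the maximum of $\varphi_\tau$ over these profiles. Then $\sum_\tau\bar\varphi_\tau\lesssim m\ell^3$.

The selection of each block is independent of the batches and of the current profile. So it gives $\Phi_\tau>\varphi_\tau$ with probability less than $e^{-\ell}$. With probability at least $1-\delta/10$, we therefore have $\Phi_\tau\le\bar\varphi_\tau$ for all tables and blocks.

Call a block *quiet* if no table fills during it. At least $m$ of the $2m$ blocks are quiet. In a quiet block, a step whose active table $\tau$ has batch size $n$ adds an observation to the next table of that pair, which holds $2Cn$ observations. Over the whole run, such steps contribute at most $2C(\bar\varphi_\tau+1)$ to the loads. Steps with no active table contribute at most $C$ per pair.

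The total load of the quiet blocks is thus $\lesssim m\ell^4$, and one of them has $W\lesssim\ell^4$. ∎
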